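# The Poisson Likelihood of a Complex Quadratic System Has Exponentially Many Local Maxima, All but One Nearly Orthogonal to the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many local maxima the Poisson likelihood has for a system of $m=\kappa n$ complex Gaussian equations $y_i=|\langle a_i,x\rangle|^2$ in $n$ unknowns. Over the reals, the singularities of this likelihood cut space into chambers, each holding a local maximum. Over the complex numbers there are no chambers, the expected likelihood has no spurious local maximum, and untruncated gradient ascent is reported to work. Nevertheless, we prove that with high probability the complex likelihood has $(\Theta(\kappa/\log\kappa))^n$ local maxima, at every sample size from a large multiple of $n$ up to $\exp(n^{1/4})$. The lower bound persists under Poisson noise. We also prove that, without noise, every local maximum other than $x$ has correlation $O(\kappa^{-1/2}\log^4\kappa)$ with $x$. Consequently, $O(n)$ equations suffice for the untruncated gradient flow to recover $x$ from a randomly perturbed rough guess.

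## 1 Introduction

Let $x\in\mathbb C^n\setminus\{0\}$ be a fixed unknown vector, and let $a_1,\dots,a_m\sim\mathcal{CN}(0,I_n)$ be independent design vectors. We consider two models for the data:

$$\text{(noiseless)}\qquad y_i=|a_i^*x|^2,\qquad 1\le i\le m,\tag{1}$$

$$\text{(Poisson)}\qquad y_i\overset{\text{ind.}}{\sim}\mathsf{Poisson}(|a_i^*x|^2),\qquad 1\le i\le m.\tag{2}$$

In either case, a standard way to estimate $x$ is to maximize the Poisson log-likelihood

$$\ell(z)=\sum_{i=1}^m\big\{y_i\log|a_i^*z|^2-|a_i^*z|^2\big\}.\tag{3}$$

### 1.1 Real versus complex systems

Chen and Candès [1] attack (3) with a variant of Wirtinger flow [2] that drops the overly influential terms from each gradient. They observe that the untruncated iteration fails on real data. In a footnote, they add that it does converge in experiments with complex data.

There is an evident geometric difference between the two cases. Suppose that all $y_i>0$. Over $\mathbb R$, the function $\ell$ equals $-\infty$ on the hyperplanes $\{a_i^\top z=0\}$ and is strictly concave on each chamber between them. Every chamber therefore holds exactly one local maximizer (see also [3]). Up to sign there are

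$$\sum_{i=0}^{n-1}\binom{m-1}{i}=(\Theta(m/n))^{n-1}\tag{4}$$

of them, and the gradient flow reaches $x$ only if its starting point has all $m$ signs right.

Over $\mathbb C$, the hyperplanes have real codimension two and separate nothing. Moreover, for $\|x\|=1$,

$$\frac1m\,\mathbb E\,\ell(z)=\log\|z\|^2-\|z\|^2+\frac{|\langle z,x\rangle|^2}{\|z\|^2}+\text{const},$$

whose only local maximizer is $x$, up to phase. One might thus expect $\ell$ to have a single local maximum once $m/n$ is large.

### 1.2 This paper: counting and locating the local maxima

We ask how many of the local maxima in (4) survive the passage from $\mathbb R$ to $\mathbb C$, and where they lie. Their number drops only by a factor of order $\log(m/n)$ per unknown. Their location, however, changes completely: all the spurious ones lie in a thin band around $x^\perp$.

### 1.3 Main results

Throughout, $\kappa:=m/n$, $j=\sqrt{-1}$, and

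$$C_0n\le m\le\exp(n^{1/4})\tag{5}$$

for a sufficiently large universal constant $C_0$. This forces $n$ to be large. The constants $c_1,C_1>0$ below are also universal. Local maximizers are counted modulo a global phase.

**Theorem 1 (Number of local maxima).** *Assume (1) and (5). With probability at least $1-C_1/n$, the number $N$ of local maximizers of $\ell$ satisfies*

$$\Big(\frac{c_1\kappa}{\log\kappa}\Big)^n\le N\le\Big(\frac{C_1\kappa}{\log\kappa}\Big)^n.$$

Thus collecting many more equations creates more local maxima. As $\kappa$ grows, $\log N$ agrees to leading order with its real counterpart.

Call $z$ a *second-order point* if $\ell(z)$ is finite, the gradient vanishes at $z$, and the Hessian is negative semidefinite there. Every local maximizer is such a point.

**Theorem 2 (Location).** *Assume (1) and (5). With probability at least $1-C_1/n$, every second-order point $z\notin\{e^{j\varphi}x:\varphi\in\mathbb R\}$ obeys*

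$$\frac{|\langle z,x\rangle|}{\|z\|\|x\|}\le\frac{C_1\log^4\kappa}{\sqrt\kappa}\qquad\text{and}\qquad\ell(z)\le\ell(x)-c_1m\|x\|^2.$$

This yields a continuous-time version of the observation in the footnote of [1]. Write $\mathrm{dist}(z,x)=\min_\varphi\|e^{j\varphi}z-x\|$.

**Corollary 1 (Recovery without truncation).** *Assume (1) and (5). With probability at least $1-C_1/n$, the following holds for all $0<\delta\le1/4$ and all $\tilde z$ with $\mathrm{dist}(\tilde z,x)\le\delta\|x\|$. Draw an independent $g\sim\mathcal{CN}(0,I_n)$ and start the flow $\dot z=\nabla\ell(z)$ at $\tilde z+\delta\|\tilde z\|g/\sqrt n$. With probability at least $1-C_1\delta\log(1/\delta)$ over $g$, the flow converges to $x$ up to phase.*

The guess $\tilde z$ may depend on the data, so it can be a truncated spectral estimate.

The spurious maxima are surrounded by barriers of height proportional to $n$, and they survive noise. Let $\angle(z,z')=\arccos\frac{|\langle z,z'\rangle|}{\|z\|\|z'\|}$.

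**Theorem 3 (Depth and stability).** *Assume (5), and either (1), or (2) with $\|x\|\ge1$. With probability at least $1-C_1/n$, there are at least $(c_1\kappa/\log\kappa)^n$ local maximizers $z$ such that:*

*(i) $|\langle z,x\rangle|\le C_1\kappa^{-1/2}\|z\|\|x\|$;*

*(ii) every continuous path from $z$ to a point $z'$ with $\angle(z,z')\ge C_1\kappa^{-1/2}$ meets the set $\{\ell\le\ell(z)-n\|x\|^2\}$.*

Most earlier landscape results for phase retrieval point the other way. The intensity least-squares loss has no spurious local minimum when $m\gtrsim n\log^3n$ [4], a bound later lowered to $n\log n$ [5]. Specially designed losses need only $m\gtrsim n$ [6]. McRae [7] treats overparametrized nonsmooth losses and derives a deterministic inequality for the Poisson loss, but its hypotheses exclude the rank-one problem (3). Existing convergence results for the Poisson objective remove its singularity, by truncation [1] or by a positive term inside the logarithm [8, 9].

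The closest result in spirit is due to Wang, Díaz and Jiang [10]. They consider the real $\ell_1$ intensity loss with $n\ge4$ fixed and $m\to\infty$. They show that kinks create spurious minima near the population saddles, with expected number $\Omega(m^{n/2-1})$ and limiting probability at least $0.136$. For smooth losses, Kac–Rice calculations [11] give first-moment upper bounds in high dimension. Our maxima are smooth critical points, our bounds are two-sided and hold with high probability, and they cover $m\asymp n$. To our knowledge, even the existence of one spurious local maximum of (3) in this regime was not known.

## 2 Basic principles

We write $L:=\log\kappa$, so that $\log C_0\le L\le n^{1/4}$. The letters $c,C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ involve universal constants. The inner product is $\langle u,v\rangle=u^*v$, and $A$ is the matrix with rows $a_i^*$.

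### 2.1 Removing the scale

Dividing $x$ and $z$ by $\|x\|$, and $y$ by $\|x\|^2$, divides $\ell$ by $\|x\|^2$ up to an additive constant. We therefore take $\|x\|=1$, and set $b=Ax$ and $Y=\sum_iy_i$. In both models the pairs $(a_i,y_i)$ are i.i.d., $y_i$ depends on $a_i$ only through $b_i$, and

$$\mathbb Ey_i=1,\qquad\mathbb E\exp\big\{10^{-3}y_i\log(2+y_i/|b_i|^2)\big\}\le3.\tag{6}$$

This is checked in Appendix A.1. In particular, $y_i$ is sub-exponential. By Gaussian singular value bounds [19] and Chebyshev's inequality, the event

$$\Omega_0:=\big\{\|m^{-1}A^*A-I\|\le C\kappa^{-1/2}\le0.01,\quad|Y/m-1|\le0.01\big\}$$

has probability at least $1-C/n$.

Define the scale-invariant function

$$F(z):=\sum_iy_i\log|a_i^*z|^2-Y\log\|Az\|^2.$$

Then $\ell(z)=F(z)+Y\log\|Az\|^2-\|Az\|^2$. As a function of $\|Az\|^2$, the added term has a single critical point, its maximum at $Y$. Hence the local maximizers of $\ell$ modulo phase correspond bijectively to those of $F$ on $\mathbb{CP}^{n-1}$. Likewise, second-order points of $\ell$ give second-order points of $F$.

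Put $w=Az$, $\xi=Ah$, $\lambda=Y/\|w\|^2$ and $\nu_i=y_i/w_i-\lambda\bar w_i$. Taylor expansion gives

$$F(z+h)-F(z)=2\,\mathrm{Re}\sum_i\nu_i\xi_i-\mathrm{Re}\sum_i\frac{y_i\xi_i^2}{w_i^2}-\lambda\|\xi\|^2+\frac{2\lambda(\mathrm{Re}\langle w,\xi\rangle)^2}{\|w\|^2}+o(\|h\|^2).\tag{7}$$

Rotating the phase of $h$, we see that at a second-order point

$$\sum_i\nu_i\xi_i=0\qquad\text{and}\qquad\Big|\sum_i\frac{y_i\xi_i^2}{w_i^2}\Big|\le\lambda\|\xi\|^2\qquad\text{for all }h.\tag{8}$$

The same Hessian structure appears for random holomorphic sections [12].

### 2.2 Where the count comes from

This subsection is heuristic. The function $\log|w|^2$ is harmonic away from $0$. The upward curvature of $\mathbb E\ell$ in the direction $x$, at a point $u\perp x$, therefore comes entirely from the singularity.

At a typical unit vector $u$, about $n$ equations have $|a_i^*u|^2\lesssim1/\kappa$. With probability $e^{-O(n)}$ there are none. In that case the term $-\lambda\|\xi\|^2$ dominates the curvature up to distance $\kappa^{-1/2}$.

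A local maximum then forms if the gradient is small enough. The weights $y_i/w_i$ have variance of order $L$, so the gradient is typically too large by a factor $\sqrt L$. Reducing it in $n$ complex dimensions costs a factor $L^{-n}$ in probability. There are about $\kappa^n$ cells of radius $\kappa^{-1/2}$, which suggests the count $(\kappa/L)^n$.

## 3 Many local maxima

This section proves Theorem 3, and hence the lower bound in Theorem 1. We combine a lossy second-moment bound with a boosting step, in the manner of Frieze [13] and of planting arguments [14]. The boosting uses reverse hypercontractivity in place of concentration of measure, an idea that appears in [15].

Let $K$ be a large universal constant, fixed in Lemma 2 before $C_0$ is chosen. In this section and Appendix A, constants do not depend on $K$ unless they carry the subscript $K$. Set

$$r^2=\frac K\kappa,\qquad s=Kr^2,\qquad\theta=\frac1{KL},$$

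so that $mr^2=Kn$ and $ms=K^2n$. Let $\sigma$ be the uniform probability measure on the unit sphere of $x^\perp$. For any $u_0$ on this sphere,

$$\sigma\{u:1-|\langle u,u_0\rangle|^2\le t\}=t^{n-2},\qquad0\le t\le1.\tag{9}$$

### 3.1 Candidate points

Fix a unit vector $u\perp x$ and let $w=Au$. Call equation $i$ *far* if $|w_i|^2\ge sy_i$, and *near* otherwise. Define

$$f_i:=\frac{y_i}{w_i}\mathbf 1_{\{i\text{ far}\}},\qquad\Gamma:=\frac1{\|f\|}P\sum_i\bar f_ia_i,$$

where $P$ is the projection onto $\{x,u\}^\perp$. Given $(b,y,w)$ with $f\ne0$, the vector $\Gamma$ is standard complex Gaussian in $n-2$ dimensions.

Let $\mathcal E_u$ be the intersection of the events

$$\mathcal H_u:=\{\text{all equations are far}\},\qquad\mathcal S_u:=\{\|\Gamma\|^2\le n/L\},$$

$$\mathcal G_u:=\Big\{mL/8\le\|f\|^2\le C_2mL,\quad\Big|\sum_if_ib_i\Big|\le\sqrt{mn}\Big\},$$

where $C_2$ is a large constant. On $\mathcal E_u$, splitting $h$ along $x$ and $\{x,u\}^\perp$ gives

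$$\Big|\sum_if_i\,a_i^*h\Big|\lesssim r\sqrt{mn}=\sqrt K\,n\qquad\text{for all }h\perp u\text{ with }\|h\|\le r.\tag{10}$$

The probability $p:=\mathbb P(\mathcal E_u)$ does not depend on $u$. Let $Z:=p^{-1}\sigma\{u:\mathcal E_u\text{ holds}\}$, so that $\mathbb EZ=1$.

**Lemma 1.** *We have $p\ge(c_K/L)^n$ and $\mathbb EZ^2\le CL^2\exp(CnL^{-4/3})$.*

Say that $u$ is *trapped* if

$$\max_{h\perp u,\ \|h\|\le r}F(u+h)\ \ge\ n+\max_{h\perp u,\ \|h\|=r}F(u+h).$$

The next lemma shows that candidates are trapped even after part of the data is redrawn. Let $D^\circ=(a_i^\circ,y_i^\circ)_{i\le m}$ be a data set. Obtain $D$ from it by replacing each pair, independently with probability $\theta$, by a fresh copy.

**Lemma 2.** *If $K$ is large enough, then for every unit $u\perp x$,*

$$\mathbb P\big\{D\in\Omega_0\text{ and }u\text{ is not trapped for }D\ \big|\ D^\circ\in\mathcal E_u\big\}\le e^{-n}.$$

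Both lemmas are proved in Appendix A. We also need the following inequality.

**Lemma 3 (Mossel, Oleszkiewicz and Sen [16]).** *For any two events $\mathcal A$ and $\mathcal B$,*

$$\mathbb P\{D^\circ\in\mathcal A,\ D\in\mathcal B\}\ge\big(\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\big)^{2/\theta}.$$

For finite product spaces this follows from [16, Theorem 1.14 and Corollary 1.9], with $\theta=1-e^{-t}$. The general case follows by approximating $\mathcal A$ and $\mathcal B$ by finite unions of rectangles.

### 3.2 Proof of Theorem 3

Take $\mathcal A=\{Z\ge1/2\}$ and $\mathcal B=\Omega_0\cap\{\sigma(\text{trapped points})<e^{-n}p\}$. Split according to whether $u$ is trapped for $D$. Lemma 2 gives

$$\mathbb E\big[Z(D^\circ)\mathbf 1_{\mathcal B}(D)\big]=\frac1p\int\mathbb P\{D^\circ\in\mathcal E_u,\ D\in\mathcal B\}\,d\sigma(u)\le e^{-n}+\frac1p\,\mathbb E\big[\sigma(\text{trapped points})\mathbf 1_{\mathcal B}\big]\le2e^{-n}.$$

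Hence $\mathbb P\{D^\circ\in\mathcal A,\ D\in\mathcal B\}\le4e^{-n}$. The Paley–Zygmund inequality gives $\mathbb P(\mathcal A)\ge1/(4\mathbb EZ^2)$. By Lemmas 1 and 3,

$$\mathbb P(\mathcal B)\le CL^2\exp\Big(\frac{Cn}{L^{4/3}}-\frac n{2KL}\Big)\le CL^2\exp\Big(-\frac n{4KL}\Big)\le\frac1n.$$

Here we used $\log C_0\le L\le n^{1/4}$, with $C_0$ large in terms of $K$.

Now work on $\Omega_0\setminus\mathcal B$. For each trapped $u$, the maximum of $F(u+h)$ over $\{h\perp u,\ \|h\|\le r\}$ is attained in the interior. This gives a local maximizer $z=u+h$ of $F$ on $\mathbb{CP}^{n-1}$, with $\tan\angle(z,u)<r$ and $|\langle z,x\rangle|\le r\|z\|$.

Apply (9) to the normalized projection of $z$ onto $x^\perp$. It shows that a given $z$ arises from a set of points $u$ of measure at most $r^{2(n-2)}$. The number of distinct maximizers is therefore at least

$$e^{-n}p\,(\kappa/K)^{n-2}\ge(c_K\kappa/L)^n,$$

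since $\kappa^2\le e^n$.

Finally, rescale $z$ so that $\|Az\|^2=Y$. A path from $z$ to a point at angle at least $2r$ from $z$ either passes through $0$, where $\ell=-\infty$, or contains a point $z''$ with $\tan\angle(z'',u)=r$. At such a point,

$$\ell(z'')\le F(z'')+Y\log Y-Y\le F(z)-n+Y\log Y-Y=\ell(z)-n.\qquad\square$$

## 4 Location of the local maxima

In this section and the next, the data are noiseless. We first collect some uniform properties of the design. They are proved in Appendix B.

For $w,g\in\mathbb C$, let $R(w,g):=\bar w/\max\{|w|^2,|g|^2/\kappa\}$. This is a damped version of $1/w$, and equals $1/w$ when $|g|\le\sqrt\kappa\,|w|$. Put

$$\chi_1(w,g):=g^2\bar w\,R(w,g),\qquad\chi_2(w,g):=|g|^2g\,R(w,g).$$

**Lemma 4.** *There is a universal constant $C_3\ge2$ such that, with $k:=\lceil2C_3nL\rceil$, the following hold on an event $\Omega\subseteq\Omega_0$ of probability at least $1-C/n$.*

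*(a) We have $n/2\le\|a_i\|^2\le2n$ for all $i$, and $\sum_i|b_i|^4\le3m$. For every nonempty index set $\mathcal T$,*
$$\Big\|\sum_{i\in\mathcal T}a_ia_i^*\Big\|\lesssim n+|\mathcal T|\log(em/|\mathcal T|).$$

*(b) Let $S$ be any set of the form $\{a:|a^*v|>|a^*z|\}$ or $\{a:1\le|a^*x|\le2,\ |a^*z|\le1\}$, with $v,z\in\mathbb C^n$. Then, for $a\sim\mathcal{CN}(0,I_n)$,*
$$\tfrac12m\,\mathbb P(a\in S)-C_3nL\le\#\{i:a_i\in S\}\le2m\,\mathbb P(a\in S)+C_3nL.$$

*(c) For every $k$-sparse $\alpha\in\mathbb C^m$, we have $\|\sum_i\alpha_ia_ia_i^\top\|_{\mathrm F}\gtrsim n\|\alpha\|$.*

*(d) If $i\notin\mathcal T$ and $|\mathcal T|\le k$, then $\sum_{l\in\mathcal T}|a_l^*a_i|^4\lesssim kL^2\|a_i\|^4$.*

*(e) For all orthonormal pairs $z,v$ and $\chi\in\{\chi_1,\chi_2\}$, we have $|\sum_i\chi(a_i^*z,a_i^*v)|\lesssim mL/\sqrt\kappa$.*

### 4.1 Second-order points truncate themselves

The gradient of $\ell$ is unbounded, so it cannot concentrate uniformly. The key fact is that the second-order condition bounds its weights.

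**Lemma 5.** *On $\Omega$, let the unit vector $z$ be a second-order point of $F$, and put $d_i:=y_i/|w_i|^2$. Then $\max_id_i\lesssim\kappa L^{7/2}$.*

*Proof.* For fixed unit $z$ we have $|a^*x|\le|a^*z|+|a^*v|$ for some unit $v\perp z$. Also $\mathbb P(|a^*v|>t|a^*z|)=1/(1+t^2)$. Hence $\mathbb P(|a^*x|^2>t|a^*z|^2)\le4/t$.

By (b), at most $8m/t+k/2$ of the $d_i$ exceed $t$. So for $l>k$, the $l$th largest $d_i$ is at most $16m/l$.

Let $\mathcal T$ index the $k$ largest $d_i$. Split the other indices into $O(L)$ blocks, with ranks in $(k,2k]$, $(2k,4k]$, and so on. By (a), each block contributes $O(mL)$ in operator norm to $\sum d_ia_ia_i^*$. Therefore $\|\sum_{i\notin\mathcal T}d_ia_ia_i^*\|\lesssim mL^2$. Since $\lambda\le2$, (8) now gives

$$\Big|\sum_{i\in\mathcal T}\frac{y_i}{w_i^2}(a_i^*h)^2\Big|\lesssim mL^2\|h\|^2\qquad\text{for all }h.\tag{11}$$

By polarization, the complex symmetric matrix of this form has operator norm $O(mL^2)$. Its Frobenius norm is thus $O(\sqrt n\,mL^2)$. Applying (c) to its conjugate yields

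$$\Big(\sum_{i\in\mathcal T}d_i^2\Big)^{1/2}\lesssim\kappa\sqrt n\,L^2.$$

Let $d_i$ be the largest weight, and take $h=a_i/\|a_i\|$ in (11). By Cauchy–Schwarz and (d),

$$d_i\|a_i\|^2\lesssim mL^2+\kappa\sqrt n\,L^2\,(kL^2)^{1/2}\lesssim mL^{7/2}.$$

Since $\|a_i\|^2\ge n/2$, the lemma follows. $\square$

### 4.2 Proof of Theorem 2

Work on $\Omega$. A critical point of $\ell$ parallel to $x$ satisfies $\|Az\|=\|Ax\|$, so it equals $x$ up to phase.

Take any other second-order point and normalize it to a unit vector $z$. Choose its phase so that $x=qz+\delta v$, where $q\ge0$, $\delta>0$ and $v\perp z$ is a unit vector. Put $g=Av$. Then $b=qw+\delta g$ and

$$y_i=q^2|w_i|^2+\delta\big(q\bar w_ig_i+qw_i\bar g_i+\delta|g_i|^2\big).$$

Summing over $i$ shows that $|\lambda-q^2|\lesssim\delta$. The first condition in (8), with $h=v$, becomes

$$q\|g\|^2+q\sum_i\frac{g_i^2\bar w_i}{w_i}+\delta\sum_i\frac{|g_i|^2g_i}{w_i}=\frac{\lambda-q^2}{\delta}\langle w,g\rangle=O(m/\sqrt\kappa).\tag{12}$$

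Let $\mathcal J=\{i:|g_i|>\sqrt\kappa\,|w_i|\}$. By (b), $|\mathcal J|\le2n+C_3nL\le k$. Then (a) gives $\sum_{i\in\mathcal J}|g_i|^2\lesssim nL^2$.

Replace $1/w_i$ by $R(w_i,g_i)$ in (12). This changes only the terms in $\mathcal J$, where $|1/w_i-R(w_i,g_i)|\le1/|w_i|$. Also $\delta|g_i|/|w_i|\le1+\sqrt{d_i}$. By (e) and Lemma 5,

$$qm\lesssim\frac{mL}{\sqrt\kappa}+\sum_{i\in\mathcal J}|g_i|^2\big(2+\sqrt{d_i}\big)\lesssim\frac{mL}{\sqrt\kappa}+nL^2\sqrt\kappa\,L^{7/4}\lesssim\frac{mL^4}{\sqrt\kappa}.$$

This proves the first claim. In particular, $q<1/2$.

For any unit $z$ with $|\langle z,x\rangle|\le1/2$ and any $0<t\le1$, we have $\mathbb P(1\le|a^*x|\le2,\ |a^*z|^2\le t)\gtrsim t$. So (b) implies

$$N_z(t):=\#\{i:1\le|b_i|\le2,\ |w_i|^2\le t\}\gtrsim mt\qquad\text{for }\kappa^{-1/2}\le t\le1.\tag{13}$$

The original second-order point of $\ell$ is $\sqrt\lambda\,z$ up to phase, with $\lambda\le2$. We have

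$$\ell(x)-\ell(\sqrt\lambda\,z)=\sum_i\Big\{y_i\log\frac{y_i}{\lambda|w_i|^2}-y_i+\lambda|w_i|^2\Big\}.$$

Every term is nonnegative, and each term counted by $N_z(1/8)$ is at least $\log4-1$. Now (13) gives the second claim. $\square$

### 4.3 Proof of Corollary 1

Work on $\Omega$, with all $y_i>0$ as holds almost surely. The superlevel sets of $\ell$ are compact, and $\ell$ is real analytic near them. By Łojasiewicz's theorem [17], every trajectory converges to a critical point.

By the center-stable manifold theorem, applied to the time-one map as in [18], the limit is a second-order point for almost every start. In view of Theorem 2, it suffices to show that the starting point $z_0$ satisfies $\ell(x)-\ell(z_0)<c_1m$ with the stated probability.

Align the phase of $\tilde z$ with $x$, and put $\tilde w=A\tilde z$. Then $\mathbb E_g\|Az_0\|^2-Y\lesssim\delta m$. The variable $a_i^*z_0$ is complex Gaussian with mean $\tilde w_i$ and variance $\asymp\delta^2$. Jensen's formula therefore gives

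$$\mathbb E_g\log|a_i^*z_0|^2\ge\log\max\{|\tilde w_i|^2,c\delta^2\}.$$

Treating the cases $|\tilde w_i|\ge|b_i|/2$ and $|\tilde w_i|<|b_i|/2$ separately, we obtain

$$y_i\log\frac{y_i}{\max\{|\tilde w_i|^2,c\delta^2\}}\lesssim|b_i-\tilde w_i|\,|b_i|\,(1+|b_i|)\log(1/\delta).$$

Cauchy–Schwarz and (a) yield $\mathbb E_g[\ell(x)-\ell(z_0)]\lesssim m\delta\log(1/\delta)$. Since $\ell(x)-\ell(z_0)\ge0$, Markov's inequality finishes the proof. $\square$

## 5 The matching upper bound

We complete the proof of Theorem 1 with a Kac–Rice type inequality that needs no nondegeneracy assumption.

Give $\mathbb{CP}^{n-1}$ the metric $\angle$. Its volume is then $V=\pi^{n-1}/(n-1)!$, which is also the volume of the unit ball of $\mathbb R^{2n-2}$. Let $U$ be the set of lines spanned by unit vectors $z$ with $|\langle z,x\rangle|<1/2$. On $\Omega$, all $N-1$ spurious maximizers lie in $U$.

At a local maximizer, let $H\succeq0$ be the negative Hessian of $F$. The holomorphic quadratic term in (7) has trace zero, so

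$$\operatorname{tr}H\le(2n-2)\cdot2\lambda\|A\|^2\le(2n-2)\cdot4m.$$

By the AM–GM inequality, $\det H\le(4m)^{2n-2}$. Rescaling local coordinates by $\epsilon$ and applying Fatou's lemma shows that, within any neighborhood of this maximizer,

$$\liminf_{\epsilon\to0}\epsilon^{2-2n}\operatorname{vol}\{\|\nabla F\|\le\epsilon\}\ge\operatorname{vol}\{h:\|Hh\|<1\}\ge V(4m)^{2-2n}.$$

This holds also when $H$ is singular. Sum over the maximizers, and use Fatou's lemma and Fubini's theorem:

$$\mathbb E[(N-1)\mathbf 1_\Omega]\le(4m)^{2n-2}\liminf_{\epsilon\to0}\epsilon^{2-2n}\sup_{z\in U}\mathbb P\big(\Omega\cap\{\|\nabla F(z)\|\le\epsilon\}\big).\tag{14}$$

Fix $z\in U$. The functional $h\mapsto\sum_i\nu_ia_i^*h$ vanishes at $z$. By (7), $\|\nabla F(z)\|\le\epsilon$ forces its norm to be at most $\epsilon$. We examine it on $\{x,z\}^\perp$ and at $x$.

**The directions in $\{x,z\}^\perp$.** On $\Omega$, each index counted by $N_z(1/4)$ has $|\nu_i|\ge1/(2|w_i|)$. By (13),

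$$\|\nu\|^2\ge\frac14\int_{\kappa^{-1/2}}^{1/4}\frac{N_z(t)}{t^2}\,dt\ge cmL.$$

Given $(b,w)$, the restriction of the functional to $\{x,z\}^\perp$ has law $\mathcal{CN}(0,\|\nu\|^2I_{n-2})$. Whenever $\|\nu\|^2\ge cmL$, its norm is at most $\epsilon$ with conditional probability at most

$$\frac1{(n-2)!}\Big(\frac{\epsilon^2}{cmL}\Big)^{n-2}.\tag{15}$$

**The direction $x$.** Here the functional takes the value

$$\Phi=\sum_l\frac{y_lb_l}{w_l}-\frac{Y\langle w,b\rangle}{\|w\|^2},$$

which depends only on $(b,w)$. On $\Omega$, (13) provides an index $i$ with

$$1\le|b_i|\le2,\qquad|w_i|\le1/4,\qquad\|b\|^2\le1.01m,\qquad\sum_{l\ne i}|w_l|^2\ge0.98m.\tag{16}$$

Fix $i$, condition on $b$ and $(w_l)_{l\ne i}$, and let $w_i$ vary in the disc $|w_i|\le1/4$. Under (16), the map $w_i\mapsto y_ib_i/w_i$ expands distances by a factor of at least $16$, while the last term of $\Phi$ is $3$-Lipschitz. So $\{|\Phi|\le\epsilon\}$ meets the disc in a set of diameter at most $\epsilon$.

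The conditional density of $w_i$ is at most $4/(3\pi)$. Summing over $i$, the probability that $|\Phi|\le\epsilon$ and (16) holds for some $i$ is at most $Cm\epsilon^2$.

Multiply this bound by (15) and substitute into (14):

$$\mathbb E[(N-1)\mathbf 1_\Omega]\le\frac{Cm^3}{(n-2)!}\Big(\frac{Cm}L\Big)^{n-2}\le\Big(\frac{C\kappa}L\Big)^n,$$

because $m^3\le e^n$. By Markov's inequality, $N-1\le(eC\kappa/L)^n$ outside an event of probability $e^{-n}+C/n$. Together with Theorem 3, this proves Theorem 1. $\square$

## 6 Discussion

The real and complex Poisson likelihoods have comparably many local maxima on the exponential scale. The advantage of the complex one is that a rough initial guess starts the flow above all the spurious maxima.

Three limitations remain. Our constant $C_0$ is very large, so nothing is claimed at small ratios such as $m=8n$. Corollary 1 concerns the continuous flow, and a constant step size may still overshoot near a hyperplane. Finally, under Poisson noise we prove only the lower bound, which leaves open whether noise creates further local maxima close to $x$.

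## A Proofs for Sections 2 and 3

We drop the row index when discussing a single equation. For fixed unit $u\perp x$ and fixed $h\perp u$, the variable $w=a^*u$ is independent of $(b,y,a^*h)$. Its phase is uniform, and $|w|^2$ is standard exponential.

### A.1 Proof of (6)

The noiseless case is immediate. In the Poisson case, $y=M/\Lambda$, where $\Lambda\ge1$ is the original value of $\|x\|^2$ and $M\sim\mathsf{Poisson}(\mu)$ with $\mu=\Lambda|b|^2$.

If $M\le100\mu$, the exponent in (6) is at most $|b|^2/2$, and $\mathbb Ee^{|b|^2/2}=2$. An integer value $l>100\mu$ has probability at most $(e\mu/l)^l$. It therefore contributes at most $(e\mu/l)^l(2+l/\mu)^{l/2}\le2^{-l}$. Summing over $l\ge1$ proves (6).

### A.2 Proof of Lemma 1

**First moment.** An equation is far with probability $p_0=\mathbb Ee^{-sy}\ge1-s$. Hence $\mathbb P(\mathcal H_u)=p_0^m\ge e^{-2K^2n}$. Given $\mathcal H_u$, the equations remain i.i.d. We have

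$$\int_{sy}^\infty\frac{e^{-t}}t\,dt=\log(1/s)+O(1+|\log y|),\qquad L/2\le\log(1/s)\le L.\tag{17}$$

Together with (6), this gives, conditionally on $\mathcal H_u$,

$$L/4\le\mathbb E|f|^2\lesssim L,\qquad\mathbb E|f|^4\lesssim1/s,\qquad\mathbb E[fb]=0,\qquad\mathbb E|fb|^2\lesssim L.$$

By Chebyshev's inequality, $\mathbb P(\mathcal G_u\mid\mathcal H_u)\ge1-CL/n\ge1/2$.

Let $\beta_d$ be the probability that a $\mathcal{CN}(0,I_d)$ vector has squared norm at most $n/L$. Then $\beta_d=\mathbb P\{\mathsf{Poisson}(n/L)\ge d\}$. For $d\le n$, it follows that

$$\beta_d\ge(eL)^{-n}\qquad\text{and}\qquad\beta_{d-1}\le(1+L)\beta_d.$$

Consequently $p\ge\frac12p_0^m\beta_{n-2}\ge(c_K/L)^n$.

**Second moment.** We have $\mathbb EZ^2=p^{-2}\iint\mathbb P(\mathcal E_u\cap\mathcal E_{u'})\,d\sigma(u)\,d\sigma(u')$. Put $\omega^2=1-|\langle u,u'\rangle|^2$. By (9), the pairs with $\omega\le1/L$ contribute at most $L^{-2(n-2)}/p\le1$.

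Fix a pair with $\omega>1/L$, and let primes refer to $u'$. Given $(b,y,w)$, the variable $w'$ is complex Gaussian with variance $\omega^2$. An equation is thus near for both points with probability at most $s^2L^2\,\mathbb Ey^2$. Therefore

$$\mathbb P(\mathcal H_u\cap\mathcal H_{u'})\le(p_0^2+Cs^2L^2)^m\le p_0^{2m}e^{CK^4nL^2/\kappa}\le p_0^{2m}e^{nL^{-4/3}}.\tag{18}$$

Next we show that $f$ and $f'$ are almost orthogonal. For $g\sim\mathcal{CN}(0,1)$ and $\mu\in\mathbb C$, one has $\mathbb E|\mu+\omega g|^{-1}\lesssim1/\max\{\omega,|\mu|\}$. It follows that

$$\mathbb E\big[|w'|^{-1}\mid w\big]\lesssim\min\{L,\ 1+|w|^{-1}\},\qquad\text{and so}\qquad\mathbb E|ww'|^{-1}\lesssim\log L.$$

Since $s|ff'|\le y$, for a small constant $c$ we have

$$\mathbb E\big[e^{cs|ff'|}-1\big]\le cs\,\mathbb E[y^2e^{cy}]\,\mathbb E|ww'|^{-1}\lesssim s\log L.$$

A Chernoff bound now gives

$$\mathbb P\Big\{\sum_i|f_if_i'|>mL^{1/3}\Big\}\le\exp\big\{-K^2n(cL^{1/3}-C\log L)\big\}\le p^2.\tag{19}$$

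On $\mathcal G_u\cap\mathcal G_{u'}$ and outside the event in (19),

$$\rho:=\frac{|\langle f,f'\rangle|}{\|f\|\|f'\|}\le8L^{-2/3}.$$

Condition on the vectors $(b,y,w,w')$. The projections of $\Gamma$ and $\Gamma'$ onto $\{x,u,u'\}^\perp$ are standard Gaussian in $n-3$ dimensions, with correlation coefficient of modulus $\rho$. Given the first, the second is Gaussian with covariance $(1-\rho^2)I$. Anderson's inequality and a change of scale give

$$\mathbb P(\mathcal S_u\cap\mathcal S_{u'}\mid b,y,w,w')\le(1-\rho^2)^{-(n-3)}\beta_{n-3}^2\le(1+L)^2\beta_{n-2}^2\,e^{CnL^{-4/3}}.$$

Combining this with (18) and (19) yields $\mathbb P(\mathcal E_u\cap\mathcal E_{u'})\le CL^2e^{CnL^{-4/3}}p^2$, as required. $\square$

### A.3 Proof of Lemma 2

Unadorned symbols refer to $D$, and the superscript $\circ$ refers to $D^\circ$. Put $\xi=Ah$ and $\xi^\circ=A^\circ h$.

**Step 1: a deterministic bound.** Let $\bar F$ be the average of $F(u+\frac r2e^{j\varphi}x)$ over $\varphi$. It suffices to prove that $F(u+h)\le\bar F-n$ for all $h\perp u$ with $\|h\|=r$.

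By Jensen's formula, the average of $\log|w_i+\frac r2e^{j\varphi}b_i|^2$ is $\log M_i$, where $M_i:=\max\{|w_i|^2,\ r^2|b_i|^2/4\}$. On $\Omega_0$, for $h\perp u$ with $\|h\|\le r$,

$$\log\frac{\|A(u+h)\|^2}{\|Au\|^2}=\|h\|^2+O(r/\sqrt\kappa).$$

Hence, when $\|h\|=r$,

$$F(u+h)-\bar F\le\sum_iy_i\log\frac{|w_i+\xi_i|^2}{M_i}-0.7Kn+C\sqrt K\,n.\tag{20}$$

Let $\psi(t)=t^3/(1+t)$, which is convex and increasing on $[0,\infty)$. For all $t\in\mathbb C$,

$$\log|1+t|^2\le2\,\mathrm{Re}\,t-\mathrm{Re}\,t^2+C\psi(|t|).$$

For $|t|\le1/2$ this is Taylor's formula. For $|t|>1/2$ it follows from $\log|1+t|^2\le2\,\mathrm{Re}\,t+|t|^2$. We apply it to the far equations, with $t=\xi_i/w_i$ and $M_i\ge|w_i|^2$.

For the near equations, we use

$$\frac{|w_i+\xi_i|^2}{M_i}\le2+\frac{8|\xi_i|^2}{r^2|b_i|^2}\le\Big(2+\frac{y_i}{|b_i|^2}\Big)\Big(1+\frac{8|\xi_i|^2}{r^2y_i}\Big).$$

The sum in (20) is therefore at most $2\,\mathrm{Re}\sum_if_i^\circ\xi_i^\circ+I_1+I_2+CI_3+I_4$, where

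$$I_1=2\,\mathrm{Re}\sum_i(f_i\xi_i-f_i^\circ\xi_i^\circ),\qquad I_2=-\mathrm{Re}\sum_{i\text{ far}}\frac{y_i\xi_i^2}{w_i^2},$$

$$I_3=\sum_{i\text{ far}}y_i\,\psi(|\xi_i/w_i|),\qquad I_4=\sum_{i\text{ near}}\Big\{y_i\log\Big(2+\frac{y_i}{|b_i|^2}\Big)+\frac{8|\xi_i|^2}{r^2}\Big\}.$$

The first term is $O(\sqrt K\,n)$ by (10). We show that each $I_l$ is at most $C\sqrt K\,n$ as well.

**Step 2: exponential moments given $\mathcal H_u$.** Fix $h\perp u$ with $\|h\|\le2r$, and condition only on $D^\circ\in\mathcal H_u$. Each $I_l$ is then a sum of $m$ i.i.d. copies of a variable $X_l$.

Relative to the unconditioned law, a row of $D^\circ$ has density at most $2$. A row of $D$ has density at most $2$ on the far set, and density $\theta$ on the near set.

Put $\gamma=|\xi|/r$ and $W=1+\gamma^2+y\log(2+y/|b|^2)$. By (6), $W$ is sub-exponential with a universal constant, and it does not involve $w$. A far equation satisfies

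$$|f\xi|\le\gamma\sqrt{y/K}\qquad\text{and}\qquad y|\xi/w|^2\le\gamma^2/K.$$

Thus $|X_1|\lesssim W+W^\circ$, and $|X_l|\lesssim W$ for $l\ge2$.

Rotating the phases of $w$ and $w^\circ$ shows that $X_1$ and $X_2$ are symmetric. For these we use $\mathbb Ee^{cX}-1\le\mathbb E[X^2e^{c|X|}]$. For the nonnegative variables $X_3$ and $X_4$ we use $\mathbb Ee^{cX}-1\le\mathbb E[Xe^{cX}]$. Note that $X_1=0$ unless the row was redrawn, in which case its two versions are independent.

Take $c$ small and integrate over $|w|^2$ first. With the expectations on the right taken under the unconditioned law, and using (17) in the first line,

$$\begin{aligned}
\mathbb Ee^{cX_1}-1&\lesssim\theta r^2\,\mathbb E\big[y^2\gamma^2(L+|\log y|)e^{CcW}\big]\lesssim r^2/K,\\
\mathbb Ee^{cX_2}-1&\lesssim r^4s^{-1}\,\mathbb E\big[y\gamma^4e^{CcW}\big]\lesssim r^2/K,\\
\mathbb Ee^{cX_3}-1&\lesssim r^3s^{-1/2}\,\mathbb E\big[y^{1/2}\gamma^3e^{CcW}\big]\lesssim r^2/\sqrt K,\\
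\mathbb Ee^{cX_4}-1&\lesssim\theta s\,\mathbb E\big[yWe^{CcW}\big]\lesssim r^2/L.
\end{aligned}$$

Since $L\ge\sqrt K$ and $mr^2=Kn$, we conclude that

$$\mathbb E\big[e^{cI_l(h)}\mid D^\circ\in\mathcal H_u\big]\le e^{C\sqrt K\,n},\qquad1\le l\le4.\tag{21}$$

**Step 3: conditioning on a small gradient.** Conditioning further on $\mathcal G_u$ multiplies the bound (21) by at most $2$. We claim that conditioning on $\mathcal S_u$ as well does not increase it.

Given $(b^\circ,y^\circ,w^\circ)$, write

$$A^\circ P=\frac{\overline{f^\circ}\,(\Gamma^\circ)^*}{\|f^\circ\|}+G,$$

where $G$ is independent of $\Gamma^\circ$. Also fix $G$, the set of redrawn rows and their new values. Then $\xi$ and $\xi^\circ$ are complex-affine functions of the single variable $\zeta=(\Gamma^\circ)^*h$.

In this variable, $I_1$ and $I_2$ are harmonic, while $I_3$ and $I_4$ are convex. Each $e^{cI_l}$ is therefore subharmonic, and its mean over the circle $|\zeta|=t$ is nondecreasing in $t$.

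The direction of $\Gamma^\circ$ is uniform and independent of its norm. Hence the conditional mean of $e^{cI_l}$ given $\|\Gamma^\circ\|$ is nondecreasing in $\|\Gamma^\circ\|$. Moreover, the conditional probability of $\mathcal S_u$ is the constant $\beta_{n-2}$. This proves the claim, so

$$\mathbb E\big[e^{cI_l(h)}\mid D^\circ\in\mathcal E_u\big]\le2e^{C\sqrt K\,n}.\tag{22}$$

**Step 4: uniformity in $h$.** Let $\mathcal N$ be a $1/4$-net of the unit sphere of $u^\perp$ that is invariant under multiplication by $j$ and has at most $4\cdot9^{2n}$ points. By (22) and a union bound, with conditional probability at least $1-e^{-n}$ we have $I_l\le C\sqrt K\,n$ on $2r\mathcal N$ for all $l$.

The ball of radius $r$ in $u^\perp$ lies in the convex hull of $2r\mathcal N$. The bound therefore extends to this ball for the convex functions $I_1$, $I_3$ and $I_4$.

The remaining term $I_2$ is a real quadratic form with $I_2(jh)=-I_2(h)$. The usual net bound for quadratic forms gives

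$$\sup_{h\perp u,\ \|h\|\le r}|I_2(h)|\le2\max_{r\mathcal N}|I_2|\le\max_{2r\mathcal N}I_2.$$

Returning to (20), we get $F(u+h)-\bar F\le(C\sqrt K-0.7K)\,n\le-n$ once $K$ is large. $\square$

## B Proof of Lemma 4

**Part (a).** The first two claims follow from Gaussian concentration and Chebyshev's inequality. The third follows from Gaussian singular value bounds [19] and a union bound over $\mathcal T$.

**Part (b).** For a fixed point $a$, membership in $S$ is decided by the sign of one quadratic polynomial in at most $4n$ real parameters. By Warren's bound [20], each of the two classes cuts out at most $(C\kappa)^{4n}$ subsets of any $2m$ points.

Let $P_m$ be the empirical measure of the $a_i$. The relative Vapnik–Chervonenkis inequalities [21, Theorem 5.1] give, with probability $1-Ce^{-n}$ and for all such $S$,

$$|P_m(S)-\mathbb P(a\in S)|\lesssim\sqrt{\max\{P_m(S),\mathbb P(a\in S)\}\cdot nL/m}.$$

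This implies (b) and fixes $C_3$.

**Part (c).** We use the following case of [22, Theorem 3.2]; it is applied to rank-one matrices in a similar way in [23]. Let $X_1,\dots,X_m\in\mathbb R^d$ be independent and centered, with all unit marginals of sub-exponential norm $O(1)$. Let $0<\vartheta<1/4$, and suppose that $k\log^2(2m/(\vartheta k))\le\vartheta^2d$. Then

$$B(X):=\sup_\alpha\Big|\,\Big\|\sum_i\alpha_iX_i\Big\|^2-\sum_i\alpha_i^2\|X_i\|^2\Big|\le C\vartheta d$$

with probability at least $1-e^{-c\sqrt k}-\mathbb P(\max_i\|X_i\|\ge2\sqrt d)$. The supremum is over real $k$-sparse unit vectors $\alpha$.

Take $X_i=a_ia_i^\top$ and $d=2n^2$. The marginals are centered Gaussian quadratic forms of bounded variance, and hence sub-exponential. The size condition holds for any fixed $\vartheta$, since $kL^2\lesssim n^{7/4}$. Choosing $\vartheta$ small gives $\mathbb P\{B(X)>n^2/100\}\le Ce^{-c\sqrt n}$.

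To pass to complex coefficients, let $H$ be the off-diagonal part of the Hermitian Gram matrix of the $X_i$. Let $E=\operatorname{diag}(\varepsilon_i)$ have independent uniform phases. Then $\varepsilon X:=(\varepsilon_iX_i)_i$ has the law of $X$. With real parts taken entrywise,

$$H=2\,\mathbb E_\varepsilon\big[E\,\mathrm{Re}(E^*HE)\,E^*\big].$$

On the event in (a), every $k\times k$ principal submatrix of $H$ therefore has norm at most

$$2\,\mathbb E_\varepsilon B(\varepsilon X)\le n^2/50+8kn^2\,\mathbb P_\varepsilon\{B(\varepsilon X)>n^2/100\}.$$

By Markov's inequality, this is at most $n^2/10$ except with probability $Cke^{-c\sqrt n}$. The diagonal Gram entries are $\|a_i\|^4\ge n^2/4$, and (c) follows.

**Part (d).** Given $a_i$, the variables $t_l=|a_l^*a_i|^2/\|a_i\|^2$ for $l\ne i$ are i.i.d. standard exponential. With probability at least $1-1/m$, they are all at most $3\log m$, for every $i$.

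The indices in $\mathcal T$ with $t_l\le3L$ contribute at most $9kL^2$ to $\sum_{l\in\mathcal T}t_l^2$. The variables $t_l^2\mathbf 1_{\{3L<t_l\le3\log m\}}$ lie in $[0,9\sqrt n]$, and their total mean is at most $CmL^2\kappa^{-3}\le n$. By a Chernoff bound, their sum is at most $6n$ except with probability $e^{-c\sqrt n}$. A union bound over $i\le m\le e^{n^{1/4}}$ proves (d).

**Part (e).** Fix an orthonormal pair. Then $w$ and $g$ are independent $\mathcal{CN}(0,1)$ variables, and $\mathbb E\chi=0$ because the phase of $w$ is uniform. We have $|\chi_1|\le|g|^2$ and $|\chi_2|\le|g|^2\min\{|g|/|w|,\sqrt\kappa\}$. Integrating over $w$ first gives

$$\mathbb E|\chi|^l\lesssim l!\,L\,(2\sqrt\kappa)^{l-2}\qquad\text{for all }l\ge2.$$

By Bernstein's inequality, with probability at least $1-4e^{-t}$,

$$\Big|\sum_i\chi(w_i,g_i)\Big|\lesssim\sqrt{mLt}+\sqrt\kappa\,t.$$

Take $t=CnL$ with $C$ large. The right side is then $O(mL/\sqrt\kappa)$. With probability $1-e^{-n}$, the bound holds simultaneously on a $\kappa^{-2}$-net of the orthonormal pairs, which has at most $(C\kappa^2)^{4n}$ points.

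Finally, each $\chi$ is locally Lipschitz, with $|\nabla\chi(w,g)|\lesssim\kappa(|w|+|g|)$. On $\Omega_0$, moving to the nearest net point changes the sum by at most $C\kappa\|A\|^2\kappa^{-2}\lesssim m/\kappa$. This proves (e). $\square$

## References

[1] Y. Chen and E. J. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *NIPS*, 2015.

[2] E. J. Candès, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inf. Theory*, 2015.

[3] H. Friedman, B. Sturmfels and M. Wiesmann. Squared linear models. arXiv:2505.19351.

[4] J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. *Found. Comput. Math.*, 2018.

[5] J.-F. Cai, M. Huang, D. Li and Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. *Inverse Problems*, 2023.

[6] Z. Li, J.-F. Cai and K. Wei. Toward the optimal construction of a loss function without spurious local minima for solving quadratic equations. *IEEE Trans. Inf. Theory*, 2020.

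[7] A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045.

[8] B. Gao, R. Gu and S. Ma. Convergence analysis of Wirtinger flow for Poisson phase retrieval. arXiv:2501.06402.

[9] B. Diederichs, F. Filbir and P. Römer. Wirtinger gradient descent methods for low-dose Poisson phase retrieval. arXiv:2403.18527.

[10] P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[11] A. Maillard, T. Bonnaire and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779.

[12] M. R. Douglas, B. Shiffman and S. Zelditch. Critical points and supersymmetric vacua I. *Comm. Math. Phys.*, 2004.

[13] A. M. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.

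[14] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[15] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2019.

[16] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013. Numbering as in arXiv:1108.1210.

[17] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[20] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

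[21] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[22] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011. Numbering as in arXiv:0904.4723.

[23] A. Fengler and P. Jung. On the restricted isometry property of centered self Khatri–Rao products. Preprint, 2019.
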